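# The Computational Complexity of Online Learning in Mixing MDPs with Unobserved Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a polynomial-time learner can achieve in a uniformly mixing MDP whose losses and transitions are adversarial and whose transition functions are not observed. The benchmark is the best stationary policy, and the learner may use any history-dependent strategy. Let $S$, $A$ and $T$ be the numbers of states, actions and rounds, and fix any mixing rate. We first show that for fixed $A\ge2$, regret $\mathrm{poly}(S)\,T^{1-c}$ is attainable in polynomial time, for some $c>0$, if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$. We then show that under Gap-ETH the optimal polynomial-time regret is $\Theta(T\ln(SA)/\ln T)$ at all horizons $T=(SA)^k$ with constant $k\ge4$. An efficient learner therefore needs $(SA)^{\Theta(1/\varepsilon)}$ rounds to reach average regret $\varepsilon$, although the environment forgets its past within $O(\ln(1/\varepsilon))$ rounds.

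## 1 Introduction

In the online MDP model of Even-Dar et al. (2004, 2009), a learner follows one long trajectory and competes with the best stationary policy. When the transitions are fixed and mix uniformly, $\sqrt T$ regret is attainable in polynomial time, even with adversarial losses. In many applications the transitions change as well, for instance because they depend on another agent. Abbasi-Yadkori et al. (2013a) showed that mixing still permits $\sqrt T$ regret in this case, but their algorithm keeps a weight for each of the $A^S$ policies. They left open whether an efficient algorithm can have small regret.

Even-Dar et al. (2004) had argued that changing transitions make the problem NP-hard. Abbasi-Yadkori et al. (2013a) gave two reasons why that argument does not settle the question. It assumes a *proper* learner, which commits to a complete policy before seeing the state. It also uses deterministic transitions, which do not mix. To our knowledge, every later hardness result keeps at least one of these two features.

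There is a reason to expect that one of them is needed. Under mixing, each loss is almost determined by the last few actions. An improper learner can tailor these actions to one another, so it seems that it never has to find a globally good policy.

We show that this intuition fails when the learner does not see the transition functions, as is usual in reinforcement learning, and we settle the question for this feedback model. The question was originally posed with each transition function revealed immediately. Our lower bounds allow it to be revealed after a delay, but they do not cover immediate revelation.

**Our contributions:**

**Polynomial regret.** In Section 4 we prove that an efficient learner with regret
$$\mathrm{poly}(S)\,T^{1-c}$$
exists if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$. The hardness holds for improper learners, two actions and every contraction coefficient $\gamma\in(0,1)$.

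**The optimal rate.** In Section 5 we prove under Gap-ETH that efficient learners suffer regret
$$\Omega\!\left(\gamma\,\frac{\ln(SA)}{\ln T}\,T\right).$$
A simple efficient algorithm has leading term
$$O\!\left(\frac{\gamma}{1-\gamma}\cdot\frac{\ln(SA)}{\ln T}\,T\right).$$
These match for every fixed $\gamma$. They also match in their dependence on $\gamma$ when $\gamma\le1/2$.

### 1.1 Related Work

For episodic MDPs with adversarial transitions, Abbasi-Yadkori et al. (2013b) proved hardness by a reduction from learning noisy parities, and Bai et al. (2020) adapted it to Markov games. Liu et al. (2022) proved hardness even for a known game and a small known set of opponent policies. In these constructions the state carries information through a long episode. Brown (2021) proved NP-hardness at constant horizon through an online-to-batch conversion, which extracts an assignment from the learner's policies.

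On the algorithmic side, Yu and Mannor (2009) and Jin et al. (2023) bound the regret in terms of the total change in the transitions, which may be linear in $T$. Wang et al. (2026) compete with history-dependent policies in episodic MDPs at a cost exponential in the horizon. Schlisselberg et al. (2026) reduce the exponent to the number of adversarial steps, by factoring the occupancy measure and moving its adversarial factor into the loss. Our upper bound applies that factorization to short blocks, where it coincides with the sequence form (von Stengel, 1996). The main contribution here is the lower bounds.

These use several known devices. Hiding a bit of the state by random relabeling appears in the statistical lower bounds of Tian et al. (2021) and Schlisselberg et al. (2026). Comparing a clause with one of its variables is the two-prover test of Fortnow et al. (1994). Our telescoping sums are hybrid arguments, similar in form to the chained inequalities of Braunstein and Caves (1990).

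## 2 Preliminaries

The state and action spaces $\mathcal S$ and $\mathcal A$ have sizes $S,A\ge2$. Before the interaction, an adversary fixes transition functions $P_t:\mathcal S\times\mathcal A\to\Delta_{\mathcal S}$ and losses $\ell_t:\mathcal S\times\mathcal A\to[0,1]$ for all $t\in[T]$.

**Learner-environment interaction.** The first state is $s_{\rm init}$. In round $t$ the learner sees $s_t$, chooses $a_t$ and observes $\ell_t(s_t,a_t)$. It then moves to $s_{t+1}\sim P_t(\cdot\mid s_t,a_t)$.

**Uniform mixing.** Fix a rational $\gamma\in(0,1)$. For a stationary policy $\pi:\mathcal S\to\mathcal A$, let $P_t^\pi$ be the induced transition matrix. As in Abbasi-Yadkori et al. (2013a), we assume that
$$\|(\nu-\nu')P_t^\pi\|_1\le\gamma\|\nu-\nu'\|_1$$
for all $t$, $\pi$ and distributions $\nu,\nu'$. This holds whenever any two rows of $P_t$ are within total variation (TV) distance $\gamma$.

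**Lemma 2.1.** *Under any two strategies, the laws of $s_t$ are within TV distance $2\gamma$. If two processes follow the same stationary policy from round $t$ on, starting from laws at TV distance $\Delta$, then their expected losses in round $t+j$ differ by at most $\gamma^j\Delta$.*

*Proof.* Rows of $P_{t-1}$ at different states are within $\gamma$, since some policy selects both. Rows at the same state are then within $2\gamma$. The law of $s_t$ is a mixture of these rows. The second claim follows by iterating the contraction. ∎

**Regret.** Let $c_t(\pi)$ be the expected loss in round $t$ when $\pi$ is followed from the start. The regret $\mathcal R_T$ of a learner is the supremum, over all admissible sequences, of
$$\mathbb E\sum_{t=1}^T\ell_t(s_t,a_t)-\min_\pi\sum_{t=1}^Tc_t(\pi).$$
A learner is *efficient* if it is a randomized algorithm with total running time $O((SAT)^p)$ for a constant $p\ge2$.

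**Gap-ETH.** We use the randomized form of this hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017). Call a 3-CNF formula *$\alpha$-far* if every assignment falsifies at least an $\alpha$ fraction of its clauses. The hypothesis states that for some $\alpha,\delta\in(0,1)$, no bounded-error algorithm running in time $O(2^{\delta n})$ distinguishes satisfiable from $\alpha$-far formulas with $n$ variables and $O(n)$ clauses.

## 3 The challenge of fast mixing

Our adversaries divide time into *epochs* of $H$ rounds. The transitions and losses of each epoch are drawn independently from one distribution, and the last transition of an epoch returns to $s_{\rm init}$. Rounds left over at the end have zero loss. Let $V_{\rm all}$ and $V_{\rm stat}$ be the smallest expected loss in an epoch over all strategies and over stationary policies, respectively.

Past epochs carry no information about the current one. So with $K=\lfloor T/H\rfloor$, every learner satisfies
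$$K\,V_{\rm all}\;\le\;\mathbb E[\text{total loss}]\;\le\;K\,V_{\rm stat}+\mathcal R_T. \tag{1}$$
The middle term can be estimated by simulation. We therefore want an epoch in which both values encode the optimum of a hard problem. This requires comparing actions that are far apart in time, and the state cannot remember an action for that long.

**Probes.** The adversary can, however, remember its own random choices. A *probe* of strength $\beta$ is an independent uniform sign $r$, drawn in advance and used exactly twice.

1. During one transition, a sign $y$ is tossed with mean $\beta rx$, where $x\in[-1,1]$ is read from the current action. The next state may depend on $y$.
2. The loss of a later round contains a term $rg$, where $g$ is a function of that round's state and action.

Both $x$ and $g$ may depend on the adversary's other choices, but not on probe signs. Also, $x$ may depend on an earlier toss in the same transition.

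**Lemma 3.1.** *For every strategy, the law of an epoch is unchanged if each $y$ is a fair sign and each $r$ is drawn only at its second use, after the learner acts, with mean $\beta xy$. In particular, $\mathbb E[rg]=\beta\,\mathbb E[xyg]$.*

*Proof.* Write the probability of a complete outcome as a product of conditional probabilities. In both descriptions a probe contributes the factor $\frac14(1+\beta rxy)$, and all other factors agree. ∎

A probe thus correlates two distant actions, but with a random sign $y$. If $y$ selects between two state sequences that differ in one round, the probe measures the *difference* between the learner's correlations on the two sequences. We add such differences along a chain of sequences. At one end of the chain, the two actions are adjacent and can be compared directly. At the other end, the learner cannot tell which two actions are being compared.

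**Remark 3.2.** In both lower bounds we let the learner see the whole function $\ell_t$ after round $t$. By the independence of epochs, it may also see $P_t$ once the epoch ends.

## 4 Polynomial Regret

**Theorem 4.1.** *Fix $A\ge2$ and $\gamma\in(0,1)$. An efficient learner with $\mathcal R_T\le\mathrm{poly}(S)\,T^{1-c}$ for some $c>0$ exists if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The proof also shows that such regret is always attainable with unlimited computation. The hard instances are close to contextual bandits: no transition depends on the current state, and at most one transition per epoch depends on the action.

**Proof sketch:** We reduce from Max-Cut. In a plain epoch the learner sees the vertices $1,\dots,n$ in order and gives each a sign. For an edge $i<j$, let $\mathbb E_{i,h}$ describe its behavior when vertex $i$ is instead repeated through round $h$. Probes measure
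$$\mathbb E_{i,h}[a_ha_j]-\mathbb E_{i,h+1}[a_ha_j]\qquad\text{and}\qquad\mathbb E_{i,j-1}[a_{j-1}a_j].$$
If the learner answers the repetitions consistently, these terms sum to $\mathbb E_{i,i}[a_ia_j]$. Further probes cancel any gain from inconsistency. Since $\mathbb E_{i,i}$ is the plain epoch for every edge, all edges are tested against a single distribution over cuts. For the converse, an NP oracle suffices to run exponential weights over all policies. The full proof is in Appendix A. ∎

## 5 The Optimal Rate

We start with the algorithm. It treats each block of $B$ rounds as an episode and learns a history-dependent strategy for it. Represent such a strategy $\sigma$ by the vector
$$\mu^\sigma(\omega)=\prod_{i=1}^B\sigma(a_i\mid s_1,a_1,\dots,s_i),\qquad\omega=(s_1,a_1,\dots,s_B,a_B).$$
These vectors form the sequence-form polytope $\mathcal X$.

**Algorithm 1.** Set $B=\lfloor\ln T/(4\ln(SA))\rfloor$, $K=\lfloor T/B\rfloor$, $q=T^{-1/6}$ and $\eta=\sqrt{2qS^B/K}\,/(BA^B)$. Choose any $\mu_1\in\mathcal X$. For each block $b=1,\dots,K$:

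1. With probability $1-q$, follow $\mu_b$ and set $\hat g_b=0$.
2. Otherwise play uniformly random actions. Set $\hat g_b$ to $A^B/q$ times the block's total loss at the observed trajectory, and to zero elsewhere.
3. Let $\mu_{b+1}$ be the Euclidean projection of $\mu_b-\eta\hat g_b$ onto $\mathcal X$.

**Theorem 5.1.** *For $T\ge(SA)^4$, Algorithm 1 is efficient and satisfies*
$$\mathcal R_T\le\frac{16\gamma}{1-\gamma}\cdot\frac{\ln(SA)}{\ln T}\,T+O\big(T^{5/6}\sqrt{\ln T}\big).$$

The proof is in Appendix C. The first term is the cost of restarting every $B$ rounds. One might hope that a sliding window of length $B$ would reduce this cost from order $T/B$ to $\gamma^BT$. Our main result shows that no efficient method improves on restarting by more than a constant factor.

**Theorem 5.2.** *Assume Gap-ETH with constants $\alpha,\delta$. Fix $\gamma\in(0,1)$, an integer $k\ge1$ and a learner with running time $O((SAT)^p)$. For infinitely many $S$, with $A=S$ and $T=(SA)^k$,*
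$$\mathcal R_T\ge\frac{\alpha\delta}{10^4\,p}\cdot\gamma\,\frac{\ln(SA)}{\ln T}\,T.$$

**Proof sketch:** The learner writes an assignment to $n$ variables over $N$ rounds, so $\ln A$ is of order $n/N$. The construction of Section 4 runs one probe per epoch and gives a gap of order $\gamma/N^2$ per round. We need $\gamma/N$, so every link of the chain must be probed in every epoch. The difficulty is that the loss of one probe may then reveal how to exploit another.

To prevent this, we repeat many random literals in parallel, each until its own random deadline. Probe $h$ picks a hidden pair with deadlines $h$ and $h+1$ and decides which of the two expires first. Given the deadlines, the pairs are nearly independent, so seeing some of them does not help with the others.

The sum of the probes telescopes to a test on literals that were never displayed. Each of these is compared with a satisfying answer to its clause. This gives a gap of order $\gamma\alpha$ per epoch of $2N$ rounds. The full proof is in Appendix B. ∎

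## 6 Discussion

**Few actions and slow mixing.** Theorem 4.1 needs only two actions, but Theorem 5.2 uses many, so that the learner can answer many questions at once. We do not know the exact efficient rate for constant $A$. The factor $1/(1-\gamma)$ between Theorems 5.1 and 5.2 also remains open as $\gamma\to1$.

**Revealed transitions.** By Remark 3.2, Theorem 5.2 holds even under full information if the transition functions arrive with a delay of $O(\ln T/\ln(SA))$ rounds. Our argument needs some delay, because a transition function exposes the signs of its probes.

## Appendix A Polynomial Regret

### A.1 General definitions

Fix a graph on $[n]$ with a nonempty edge set $E$, and let $\mathrm{OPT}$ be the largest fraction of edges in a cut. An epoch has $n$ rounds. A state is a pair $(v,c)\in[n]\times\{\pm1\}$, and $s_{\rm init}=(1,1)$. The actions are $\pm1$, and any further actions are copies of $+1$.

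For $i\le h$, the *script* $\sigma^{i,h}$ is the sequence $(1,\dots,n)$ with entries $i,\dots,h$ replaced by $i$. Fix a strategy. Let $\mathbb E_{i,h}$ be the expectation over its actions when the vertices follow $\sigma^{i,h}$, the signs $c_2,\dots,c_n$ are independent and fair, and every loss function equals $\frac12$. The expectation $\mathbb E_{i,i}$ does not depend on $i$, and we write it as $\mathbb E_0$.

The *excess* of an epoch is twice its total loss minus $n$. We use three kinds of epoch. Unless stated otherwise, the signs $c_t$ are fair and the losses equal $\frac12$.

- **Idle.** The vertices are $1,\dots,n$. The excess is zero.
- **Compare$(i,h,t,\theta)$**, for $t\ge2$ and $\theta=\pm1$. The vertices follow $\sigma^{i,h}$. The sign $c_t$ has mean $\gamma ra_{t-1}$, and the loss in round $t$ is $\frac12(1+\theta rc_ta_t)$.
- **Shift$(i,h,j)$**, for $i\le h\le j-2$. After round $h$, toss $y$ with mean $\gamma ra_h$. The vertices follow $\sigma^{i,h}$ if $y=1$ and $\sigma^{i,h+1}$ otherwise. The loss in round $j$ is $\frac12(1+ra_j)$.

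The two scripts in a Shift differ only in round $h+1$, so no later transition needs to know $y$. Hence, given $r$, each epoch is a fixed sequence of transitions and losses. Any two rows of a transition are within TV distance $\gamma$.

All loss functions seen before the charged action equal $\frac12$. By Lemma 3.1, the expected excesses of Compare and Shift are therefore
$$\gamma\theta\,\mathbb E_{i,h}[a_{t-1}a_t]\qquad\text{and}\qquad\frac\gamma2\big(\mathbb E_{i,h}[a_ha_j]-\mathbb E_{i,h+1}[a_ha_j]\big). \tag{2}$$

For each edge $i<j$, form a list containing:

- two copies of Shift$(i,h,j)$ for each $i\le h\le j-2$;
- one copy of Compare$(i,j-1,j,+1)$;
- one copy of Compare$(i,h,h,-1)$ for each $i<h<j$.

Pad the list with Idle epochs to length $3n$. The adversary draws a uniform edge, a uniform entry of its list, and $r$.

### A.2 Value of an epoch

**Lemma A.1.** *Let $\kappa$ be the average of $j-i-1$ over the edges. Then*
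$$V_{\rm all}=V_{\rm stat}=\frac n2+\frac{\gamma}{6n}\,(1-2\,\mathrm{OPT}-\kappa).$$

*Proof.* Sum (2) over the list of an edge $i<j$ and group the terms by script. The result is $\gamma$ times
$$\mathbb E_0[a_ia_j]+\sum_{h=i+1}^{j-1}\mathbb E_{i,h}\big[(a_h-a_{h-1})a_j-a_{h-1}a_h\big].$$
The expression in the last brackets equals $-1$ if $a_h=a_{h-1}$, and is at least $-2+1=-1$ otherwise. Under $\mathbb E_0$ the actions form a random cut whose law does not depend on the edge. So the average of $\mathbb E_0[a_ia_j]$ over the edges is at least $1-2\,\mathrm{OPT}$.

The expected excess is thus at least $\frac\gamma{3n}(1-2\,\mathrm{OPT}-\kappa)$. If $z\in\{\pm1\}^n$ is a maximum cut, the policy $(v,c)\mapsto z_v$ attains equality in both bounds. ∎

### A.3 Proof of Theorem 4.1

**Hardness.** Suppose the learner exists, and run it for $T=Kn$ rounds. By (1) and Lemma A.1, its expected total loss determines $\mathrm{OPT}$ up to an error of $3n^2\mathcal R_T/(\gamma T)$. Since $S=2n$, this error is at most $1/(4n^2)$ for some $T=\mathrm{poly}(n)$.

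By Hoeffding's inequality, polynomially many independent simulations estimate the expected loss well enough to add at most $1/(4n^2)$ more error, with probability at least $2/3$. As $\mathrm{OPT}$ is a multiple of $1/|E|\ge2/n^2$, rounding recovers it exactly. So Max-Cut is in $\mathsf{BPP}$.

**Converse.** We combine one exploration per block (Awerbuch and Kleinberg, 2004) with truncated importance weights (Hu and Wager, 2023). Let $B=\lceil T^{1/3}\rceil$, $K=\lfloor T/B\rfloor$ and $L=1+\lfloor\ln T/(6\ln A)\rfloor$. We may assume $T$ is large enough that $L\le B$.

In block $b$, draw a policy from a distribution $\rho_b$, and draw $t$ uniformly from the last $B-L+1$ rounds of the block. Follow the policy, except in the $L$ rounds ending at $t$, where the actions are uniformly random. Set
$$\hat c_b(\pi)=A^L\,\ell_t(s_t,a_t)\prod_{i=t-L+1}^t\mathbf 1\{a_i=\pi(s_i)\}\in[0,A^L].$$
Update $\rho_b$ by exponential weights. Its regret on these estimates is at most $A^L\sqrt{KS\ln A}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

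By Lemma 2.1, the conditional mean of $\hat c_b(\pi)$ is within $\gamma^{L-1}+L/B$ of the average of $c_t(\pi)$ over the block. By the same lemma, the learner's expected loss in the block exceeds that of the drawn policy by at most $L+2/(1-\gamma)$. Therefore
$$\mathcal R_T\le BA^L\sqrt{KS\ln A}+2T\gamma^{L-1}+K\Big(3L+\frac2{1-\gamma}\Big)+B=O\big(\sqrt S\,T^{1-c}\big),$$
where $c=\frac16\min\{1,\ln(1/\gamma)/\ln A\}$.

It remains to sample from $\rho_b$ efficiently. The weight of a given policy can be computed in polynomial time. Scale the weights to be at least $T$ and round them to integers $w(\pi)$, which have polynomially many bits.

Witnesses of a polynomial-time relation can be sampled almost uniformly in randomized polynomial time with an NP oracle (Jerrum et al., 1986). Apply this to the pairs $(\pi,j)$ with $1\le j\le w(\pi)$. If $\mathsf{NP}\subseteq\mathsf{BPP}$, this gives an efficient sampler within TV distance $O(1/T)$ of $\rho_b$, which adds $O(1)$ to the regret. ∎

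## Appendix B The Optimal Rate: Lower Bound

### B.1 General definitions

Fix a 3-CNF formula on $n$ variables and an integer $N\ge1$. Repeat literals if needed so that each clause has three positions, and encode "true" by $+1$. Set
$$m=\lceil(50N/\alpha)^2\rceil,\qquad M=m(N+1),\qquad w=\lceil n/N\rceil,\qquad\beta=\gamma/2.$$
Split the variables into $N$ groups of size at most $w$. An epoch has $2N$ rounds.

**Lanes.** For each *lane* $e\in[M]$, independently draw a uniform clause $C_e$, a uniform position $j_e\in[3]$ and a uniform deadline $d_e\in[N+1]$. The literal of lane $e$ is the one in position $j_e$ of $C_e$. Let $i_e\in[N]$ be the group of its variable. Define
$$I_h=\{e:d_e=h\},\qquad D_t=\{e:i_e<t\le d_e\},\qquad U=\{e:d_e=i_e\}.$$
The lanes in $D_t$ are displayed in round $t$. A lane in $U$ belongs to no $D_t$.

**Pairs.** For each $h\in[N]$, independently draw a fair sign $y_h$, a uniform lane of $I_h$ and a uniform lane of $I_{h+1}$. Call these lanes $(e_h,e_h')$ in this order if $y_h=1$, and in the opposite order otherwise. A draw from an empty set is undefined. Let $G$ be the event that all $2N$ drawn lanes are defined and distinct.

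**States.** The state in round $t$ consists of $t$, the list $(e,C_e,j_e)_{e\in D_t}$ and a sign $c_t$, with $c_1=1$. For $t>N$ it also contains the list of all clauses $(C_e)_{e\in[M]}$. Since $D_1=\emptyset$, the first state is fixed.

**Actions.** An action consists of $w$ signs and, for each lane, a triple in $\{\pm1\}^3$ other than $(-1,-1,-1)$. In round $t\le N$ the $w$ signs assign values to group $t$. Let $z$ be the resulting assignment.

Let $a_{e,i_e}$ be the value of lane $e$'s literal under $z$. For $t>i_e$, let $a_{e,t}$ be entry $j_e$ of lane $e$'s triple in round $t$.

**Consistency.** For $t\le N$, let $u_t=(a_{e,t})_{e\in D_{t+1}}$ and $u_t'=(a_{e,t+1})_{e\in D_{t+1}}$. For $N<t<2N$, let $u_t$ and $u'_t$ list all $3M$ triple entries in rounds $t$ and $t+1$, respectively. In both cases, $u_t$ and $u'_t$ can be computed from the state in round $t+1$ and the respective action. Put
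$$Z_t=\mathbf 1\{u_t\ne u_t'\},\qquad Z=\sum_{t=1}^{2N-1}Z_t.$$
For each $t$, draw an independent uniform subset of the possible coordinates. Let $\chi_t(u)$ be the product of the entries of $u$ in that subset. For fixed $u,u'$ with the same coordinates, $\mathbb E[\chi_t(u)\chi_t(u')]=\mathbf 1\{u=u'\}$.

**The adversary.** It samples the lanes and pairs conditioned on $G$. It then discards the signs $y_h$ and the deadlines of the $2N$ paired lanes. It draws the functions $\chi_t$ and uses two kinds of probe.

- **Link $h\in[N]$.** Let $x_h=a_{e_h,h}$ if $i_{e_h}\le h$, and $x_h=0$ otherwise. After round $h$, toss $y_h$ with mean $\beta r_hx_h$. The deadlines of $(e_h,e_h')$ are $(h,h+1)$ if $y_h=1$, and $(h+1,h)$ otherwise. The link pays $r_h\,a_{e_h,2N+1-h}$ in round $2N+1-h$.
- **Check $t\in[2N-1]$.** After round $t$, and after tossing $y_t$ if $t\le N$, toss $c_{t+1}$ with mean $\beta r_t'\chi_t(u_t)$. The check pays $2r_t'c_{t+1}\chi_t(u_t')$ in round $t+1$, where $u'_t$ is computed from that round's state and action.

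The loss of a round is $\frac12$ minus one sixth of its payments.

**Lemma B.1.** *The adversary's draws fix a sequence of losses in $[0,1]$ and of transitions that satisfy the mixing assumption.*

*Proof.* Whether a deadline equals $h$ or $h+1$ affects only $D_{h+1}$. So the state in round $t+1$ is determined by the adversary's draws and the tosses made after round $t$. The law of these tosses depends only on those draws and the current action.

There are at most two tosses, and each is conditionally within TV distance $\beta/2$ of fair. Hence any two rows are within $2\beta=\gamma$. Each round has at most one payment of each kind, so its payments sum to at most $3$ in absolute value. ∎

### B.2 Good event

In the *ideal game*, the lanes and pairs are drawn without conditioning and nothing is discarded. The signs $c_2,\dots,c_{2N}$ are fair. The signs $r_h$ and $r'_t$ are drawn at payment time, with means $\beta x_hy_h$ and $\beta\chi_t(u_t)c_{t+1}$. A link with undefined $e_h$ pays nothing. Strategies are extended arbitrarily to histories that occur only in this game.

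**Lemma B.2.** *For every strategy, the expected total payments in an epoch and in the ideal game differ by at most $\beta\alpha/30$.*

*Proof.* In the ideal game, each outcome of the deadlines and pairs that lies in $G$ has probability
$$(N+1)^{-M}\prod_{h=1}^N\frac1{2|I_h||I_{h+1}|}.$$
Exchanging the deadlines of $e_h$ and $e'_h$ flips $y_h$. It preserves $G$, the other signs and all the sizes $|I_j|$. So, conditioned on $G$ and on what the adversary keeps, the signs $y_h$ are independent and fair. By Lemma 3.1, an epoch has the law of the ideal game conditioned on $G$.

Each $|I_h|$ has mean $m$ and variance at most $m$, so it is below $m/2$ with probability at most $4/m$. Exactly $N-1$ of the sets $I_h$ are drawn from twice. If such a set has size at least $m/2$, its two draws coincide with probability at most $2/m$. Hence
$$\Pr[G^c]\le\frac{4(N+1)+2(N-1)}m\le\frac{8N}m.$$

Given the lanes and pairs, the expected total payment is at most $\beta N+2\beta(2N-1)\le5\beta N$ in absolute value. Conditioning on $G$ therefore changes the expectation by at most $10\beta N\Pr[G^c]\le80\beta N^2/m\le\beta\alpha/30$. ∎

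### B.3 Value of an epoch

For $h\in[N]$, let $F_{e,h}=a_{e,h}\,a_{e,2N+1-h}$ if $i_e\le h$, and $F_{e,h}=0$ otherwise. Set $F_{e,0}=F_{e,N+1}=0$. With the average over an empty set taken to be zero, define
$$Y=\sum_{h=1}^{N+1}\operatorname*{avg}_{e\in I_h}\,(F_{e,h}-F_{e,h-1}),\qquad \mathrm{Err}=\sum_{h=1}^{N+1}\Big|\frac{|I_h|}m-1\Big|+2\Big|\frac{|U|}m-1\Big|.$$
All expectations in this subsection refer to the ideal game. There, $|U|$ and each $|I_h|$ are binomial with mean $m$, so
$$\tfrac12\,\mathbb E[\mathrm{Err}]\le\frac{N+3}{2\sqrt m}\le\frac\alpha{25}. \tag{3}$$

**Lemma B.3.** *The expected total payment in the ideal game is $\beta\big(4N-2+\mathbb E[Y/2-2Z]\big)$.*

*Proof.* In the ideal game, $\chi_t$ affects nothing before check $t$ is paid. So that check pays
$$2\beta\,\mathbb E[\chi_t(u_t)\chi_t(u'_t)]=2\beta(1-\mathbb EZ_t)$$
in expectation. Likewise, given the lanes, $(y_h,e_h)$ is independent of the actions up to and including round $2N+1-h$. So link $h$ pays
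$$\beta\,\mathbb E[y_hF_{e_h,h}]=\frac\beta2\,\mathbb E\Big[\operatorname*{avg}_{e\in I_h}F_{e,h}-\operatorname*{avg}_{e\in I_{h+1}}F_{e,h}\Big]$$
in expectation. Summing over the checks and links proves the claim. ∎

**Lemma B.4.** *Let $V_0=N-\beta(4N-2)/6$. If the formula is satisfiable, then $V_{\rm stat}\le V_0+\beta\alpha/72$. If it is $\alpha$-far, then $V_{\rm all}\ge V_0+\beta\alpha/24$.*

*Proof.* The loss of an epoch is $N$ minus one sixth of the total payment. By Lemmas B.2 and B.3, its expectation is
$$V_0-\frac\beta6\big(\mathbb E[Y/2-2Z]+\xi\big)\quad\text{for some }|\xi|\le\alpha/30. \tag{4}$$

**Satisfiable formulas.** Fix a satisfying assignment. Consider the stationary policy that uses it to assign the current group and to evaluate the three literals of every clause shown in the state. These triples are legal because every clause is satisfied.

This policy has $Z=0$, and $F_{e,h}=1$ whenever $i_e\le h\le\min\{d_e,N\}$. Therefore
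$$Y=\sum_{h=1}^N\operatorname*{avg}_{e\in I_h}\mathbf 1\{e\in U\}-\mathbf 1\{I_{N+1}\ne\emptyset\}.$$
Replacing the normalization $1/|I_h|$ by $1/m$ changes the $h$th average by at most $\big||I_h|/m-1\big|$. So $Y\ge-\mathrm{Err}$. Since $\frac1{25}+\frac1{30}<\frac1{12}$, the first claim follows from (3) and (4).

**Telescoping.** Now fix any strategy. For $e\in I_h$, the difference $F_{e,h}-F_{e,h-1}$ falls into one of four cases.

- If $i_e>h$, it is zero.
- If $i_e=h$, then $e\in U$ and it equals $F_{e,i_e}$.
- If $i_e<h\le N$, then $e\in D_h$ and it is at most $2(Z_{h-1}+Z_{2N+1-h})$.
- If $h=N+1$, then $e\in D_{N+1}$ and it equals $-a_{e,N}\,a_{e,N+1}\le-1+2Z_N$.

Each $Z_t$ occurs for only one value of $h$. Average over $I_h$, sum over $h$, and change the normalization of the terms from $U$ as above. This gives
$$Y\le\frac1m\sum_{e\in U}F_{e,i_e}-1+2Z+\sum_{h=1}^{N+1}\Big|\frac{|I_h|}m-1\Big|,$$
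where the term $h=N+1$ covers the case $I_{N+1}=\emptyset$.

Let $W=\frac1m\sum_{e\in U}a_{e,i_e}\,a_{e,N+1}$. If $Z=0$, the triples do not change after round $N+1$, and $\frac1m\sum_{e\in U}F_{e,i_e}=W$. Otherwise the two differ by at most $2|U|/m\le2Z+2\big||U|/m-1\big|$. In both cases,
$$Y/2-2Z\le\tfrac12(W-1+\mathrm{Err}). \tag{5}$$

**Far formulas.** Before its action in round $N+1$, the learner has seen only states and the loss functions of checks. Each $\chi_t$ is independent of the lanes, and the conditional law of $r'_t$ depends only on $\chi_t$, states and actions. So up to that action, the learner's view depends on the lanes only through the states.

Fix a lane $e$ and condition on $e\in U$. This event has probability $1/(N+1)$ for every value of $(C_e,j_e)$. Thus $(C_e,j_e)$ remains uniform and independent of the other lanes. The lane belongs to no $D_t$, so the states never show $j_e$, and they first show $C_e$ in round $N+1$. It follows that $z$ is independent of $C_e$. It also follows that $j_e$ is independent of $z$, $C_e$ and the triple of round $N+1$, taken together.

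With probability at least $\alpha$, the assignment $z$ falsifies $C_e$, and then $a_{e,i_e}=-1$. The triple contains a $+1$, so in that case $a_{e,N+1}=+1$ with probability at least $1/3$. Summing over the $M=m(N+1)$ lanes gives $\mathbb EW\le1-2\alpha/3$.

By (3) and (5),
$$\mathbb E[Y/2-2Z]+\xi\le-\frac\alpha3+\frac\alpha{12}=-\frac\alpha4,$$
and (4) gives the second claim. ∎

### B.4 Proof of Theorem 5.2

Suppose the bound fails for all large $S$. Take the constant $N=\lceil8p(k+1)/\delta\rceil\le17pk/\delta$. Since $\ln(SA)/\ln T=1/k$, the learner then has
$$\mathcal R_T\le\frac{\alpha\delta\gamma T}{10^4\,pk}\le\frac{\gamma\alpha T}{576N}.$$

Given a formula on $n$ variables, build the epochs above. They use $\mathrm{poly}(n)$ states and $7^M2^w$ actions. For large $n$ we can pad both sets to size $S=A=4^w$, using copies of an action and unreachable states with loss $\frac12$. The transitions ignore the current state, so they extend to the new states.

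There are $K\ge T/(4N)$ epochs. By Lemma B.4, the satisfiable and $\alpha$-far cases are separated by $\beta\alpha/36=\gamma\alpha/72$ per epoch. By (1), the learner's expected total losses in the two cases lie on opposite sides of a known interval of length at least
$$\frac{\gamma\alpha T}{288N}-\mathcal R_T\ge\frac{\gamma\alpha T}{576N}.$$
A constant number of independent simulations therefore distinguishes the cases with probability at least $2/3$.

The conditioning on $G$ can be done by rejection sampling. Each simulation thus takes time
$$(SAT)^p\,\mathrm{poly}(n)=2^{4wp(k+1)}\,\mathrm{poly}(n)\le2^{\delta n/2}\,\mathrm{poly}(n).$$
This contradicts Gap-ETH. ∎

## Appendix C The Optimal Rate: Upper Bound

*Proof of Theorem 5.1.* Suppose block $b$ occupies rounds $t+1,\dots,t+B$ and starts in state $s$. Define
$$g_b(\omega)=\mathbf 1\{s_1=s\}\prod_{i=1}^{B-1}P_{t+i}(s_{i+1}\mid s_i,a_i)\sum_{i=1}^B\ell_{t+i}(s_i,a_i).$$
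Condition on the history, including $s$. A strategy $\mu\in\mathcal X$ then has expected loss $\langle\mu,g_b\rangle$ in the block. The estimator satisfies $\mathbb E\hat g_b=g_b$ and $\mathbb E\|\hat g_b\|_2^2\le B^2A^{2B}/q$.

Every $\mu\in\mathcal X$ has entries in $[0,1]$ that sum to $S^B$, so the squared diameter of $\mathcal X$ is at most $2S^B$. For any stationary policy $\pi$, the bound for projected gradient descent (Zinkevich, 2003) gives
$$\mathbb E\sum_{b=1}^K\langle\mu_b-\mu^\pi,g_b\rangle\le\frac{S^B}\eta+\frac{\eta KB^2A^{2B}}{2q}\le(SA)^B\sqrt{2BT/q}\le\sqrt{2B}\,T^{5/6}.$$

The quantity $\mathbb E\langle\mu^\pi,g_b\rangle$ is the expected loss of $\pi$ in block $b$ when it starts from the learner's state. By Lemma 2.1, it is within $2\gamma/(1-\gamma)$ of the sum of $c_t(\pi)$ over the block. Exploration costs at most $qT$, and the leftover rounds cost at most $B$. Hence
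$$\mathcal R_T\le\frac{2\gamma}{1-\gamma}\cdot\frac TB+\big(1+\sqrt{2B}\big)T^{5/6}+B.$$
The claimed bound follows because $\ln T/(8\ln(SA))\le B\le\ln T$.

Finally, $\mathcal X$ has a linear description with one variable per trajectory prefix, and there are $O((SA)^B)=O(T^{1/4})$ prefixes. Each projection is therefore a convex quadratic program of polynomial size. Solving it to sufficiently small inverse-polynomial error takes polynomial time and adds $O(1)$ to the regret. ∎
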